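# A Limit Law for the Cost of Many Random Objectives in Two Classes of Switched Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*— A switched system must pass through $W$ waypoints in an order of its choosing, while respecting a state constraint and paying a running cost and a price per mode. We find the leading term of the optimal cost when the waypoints are full states drawn independently from a continuous, compactly supported density. We assume that the system is controllable near the waypoints and has no short round trips there. We also assume either that the modes span the state space there and cannot average to zero, or that they are left-invariant and bracket generating on a unimodular Lie group. The price per mode is zero or, for finitely many modes, proportional to $W^{-1/D}$, where $D$ is the homogeneous dimension. For all but countably many levels of the constraint, the optimal cost divided by $W^{1-1/D}$ converges in mean. The limit is the value of a concave maximization over Hamilton–Jacobi subsolutions, and its integrand is explicit for two modes in the plane. Given the pairwise costs, a minimum cost flow algorithm asymptotically attains the limit within any fixed error. The result covers the Dubins car and the bevel-tip needle with prescribed poses.**

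## I. INTRODUCTION

Switched systems are often asked to accomplish several tasks along one trajectory. Gonzalez et al. [12] formulated this problem with state constraints, a penalty on jumps, and an objective mapping that attaches each task to an element of the mode sequence. Their algorithm improves the modes, durations and inputs, but it keeps the order in which the objectives were first listed. This leaves open how the order should be chosen, and what a large number of objectives costs once it is chosen well.

For a point moving freely in $\mathbb R^n$, Beardwood, Halton and Hammersley [8] answered the second question. The shortest tour through $W$ independent points of density $\rho$ is asymptotic to a constant times $W^{1-1/n}\int\rho^{1-1/n}$. For systems with dynamics, the order of growth was found by Savla et al. for the Dubins car [16], and by Itani et al. [13] and Adler and Karaman [2] for wide classes of systems. Adler et al. [1] determined the dependence on the density for driftless systems, up to a constant factor, and noted that their description does not extend to systems with drift. These works allow waypoints that prescribe only part of the state, but their upper and lower bounds do not meet. The closest exact result is due to Bachmat [7]. Building on [6], he computed the limit for a disk drive, a planar system with constant velocities, by means of longest increasing subsequences.

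We prove a limit theorem for full-state waypoints and two classes of controllable switched systems without short round trips. The first consists of nonlinear systems, in any dimension, whose modes span the state space near the waypoints and cannot average to zero there. The second consists of invariant nonholonomic systems on unimodular Lie groups. There are three conclusions. First, apart from countably many levels of the constraint, the normalized cost converges, and the limit has a variational formula. Second, the order of the objectives can be chosen almost optimally by a linear program. Third, for two modes $f_1,f_2$ in the plane, with running costs $L_1,L_2$ and no jump penalty, the optimal cost is asymptotic to

$$2\sqrt W\ \sup_{S:\ f_q\cdot\nabla S\le L_q}\int\sqrt{\frac{\rho\,(L_1-f_1\cdot\nabla S)(L_2-f_2\cdot\nabla S)}{|\det(f_1,f_2)|}}\,dx .$$

Unlike the formula in [8], this one is nonlocal. Waypoints in an arbitrarily thin layer across the direction of motion can cost as much as all the others, because each crossing collects few of them. This is also the main difficulty of the proof: tours of small cubes cannot be joined cheaply, and sets of small volume cannot be ignored. We use local weak limits [5], duality with subsolutions as in [20], and the patching of cycles as in [14].

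Section II states the problem, and Section III defines the limit and the algorithm. Section IV proves the main theorem. Section V discusses computation and evaluates the integrand for independent modes. Section VI gives examples, and Section VII concludes.

## II. PROBLEM FORMULATION

The state space $M$ is a connected unimodular Lie group of dimension $n\ge2$, such as $\mathbb R^n$ or $SE(3)$, with Haar measure $dx$. Let $X_1,\dots,X_m$ be linearly independent left-invariant vector fields that generate its Lie algebra. Write $\nabla S=(X_1S,\dots,X_mS)$. Let $V^k$ be the span of the brackets of length at most $k$, with $V^0=0$. The **homogeneous dimension** is

$$D=\sum_k k\,(\dim V^k-\dim V^{k-1}).$$

Let $d$ be the Carnot–Carathéodory distance for which the $X_k$ are orthonormal. Its open balls $B(x,s)$ have volume comparable to $s^D$ for $s\le1$.

The modes are indexed by a compact metric space $\mathcal A$ and have the form

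$$f_\alpha(x)=\sum_{k=1}^m a_k(x,\alpha)X_k(x).$$

Here $a$ is smooth in $x$, and $a$ and its $x$-derivatives are jointly continuous. A mode $q$ with a piecewise constant input $u$ is included by taking $\alpha=(q,u)$. The running cost $L(x,\alpha)$ is continuous and positive. The constraint function $h$ is continuous, with compact sublevel sets $\mathcal F_t=\{h\le t\}$. Put $\Omega=\{h<0\}$.

The waypoints $Y_1,\dots,Y_W$ are independent, with a continuous density $\rho$ of compact support $K$. Set

$$r=W^{-1/D},\qquad N=r^{1-D}=W^{1-1/D}.$$

Each element of the mode sequence costs $Cr$, where $C\ge0$. This is the scale at which the penalty competes with the running cost. If $C>0$, we require $\mathcal A$ to be finite.

Following [12], a control consists of a finite mode sequence $\sigma$, jump times $\mu_1\le\dots\le\mu_{\#\sigma}$, and an objective mapping $w$. Let $\alpha(t)$ be the active mode and $x(t)$ the trajectory from a fixed point $x_0$.

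**Multiple Objective Problem:**

$$\begin{aligned}J_W=\inf_{\sigma,\mu,w}\ &\int_0^{\mu_{\#\sigma}}L(x(t),\alpha(t))\,dt+Cr\,\#\sigma\\ \text{s.t. }\ &h(x(t))\le0\ \ \forall t,\qquad x(\mu_{w(i)})=Y_i\ \ \forall i.\end{aligned}\tag{1}$$

Let $c_r(x,y)$ be the infimum of the same cost over feasible trajectories from $x$ to $y$, with $c_r(x,x)=0$. It satisfies the triangle inequality, and $J_W$ is the least $c_r$-cost of a path from $x_0$ through all the waypoints. The cost without jump penalty is $c_0$.

**Assumption 1:** *There is an open set $O$ with $K\cup\{x_0\}\subset O\subset\Omega$ such that:*

1. *the vectors $a(x,\alpha)$, $\alpha\in\mathcal A$, span $\mathbb R^m$ for each $x\in O$;*
2. *every point of $O$ can be steered to every other within $\Omega$;*
3. *for some $\ell_0>0$, $c_0(x,y)+c_0(y,x)\ge\ell_0$ for almost every $(x,y)\in O^2$.*

**Assumption 2:** *One of the following holds.*

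*(A) $M=\mathbb R^k\times\mathbb T^{n-k}$, the $X_i$ are the $n$ coordinate fields, and $0\notin\operatorname{conv}\{a(x,\alpha):\alpha\in\mathcal A\}$ for $x\in O$.*

*(B) The coefficients $a(x,\alpha)$ do not depend on $x$.*

In case (A) we have $D=n$. Assumption 1.3 then holds automatically after shrinking $O$, since locally some linear function increases in every mode. In case (B), neither $L$ nor $h$ needs to be invariant.

## III. OPTIMIZATION ALGORITHM

We first describe the problem seen from a typical waypoint. Choose a complement of $V^{k-1}$ in each $V^k$, let $\delta_s$ multiply it by $s^k$, and put $\Theta_sz=\exp(\delta_sz)$. We use the nilpotent approximation [9]. As $s\to0$, the fields $s\,\Theta_s^*X_k$ converge in $C^\infty_{\rm loc}$ to left-invariant generators $\hat X_k$ of a Carnot group $G$, and $s^{-1}d(\Theta_sz,\Theta_sz')$ converges locally uniformly to the distance $|z^{-1}z'|$ of $G$.

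Normalize Lebesgue measure on $G$ so that $\exp$ has Jacobian one at the origin. Let $\hat B_R=\{|z|\le R\}$, let $\hat\nabla=(\hat X_1,\dots,\hat X_m)$, and let $\operatorname{pr}:G\to\mathbb R^m$ be the projection on the first layer. In case (A), $G=\mathbb R^n$ and $\operatorname{pr}$ is the identity.

The **frozen system** at $x\in O$ is $\dot z=\sum_ka_k(x,\alpha)\hat X_k(z)$, with running cost $L(x,\alpha)$ and price $C$ per mode. Let $\hat c_x(z)\in[0,\infty]$ be its least cost from the origin to $z$.

**Definition 1:** *A routing of intensity $\lambda$ is a Poisson process $\Pi$ of intensity $\lambda$ on $G$, together with a random bijection $T:\Pi\to\Pi$ without fixed points, whose joint law is invariant under left translations. Its flux and its cost at $x$ are*

$$j(T)=\mathbb E\sum_{z\in\Pi\cap Q}\operatorname{pr}(z^{-1}Tz),\qquad e_x(T)=\mathbb E\sum_{z\in\Pi\cap Q}\hat c_x(z^{-1}Tz),$$

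*where $Q$ is any set of unit volume.*

Since $\hat c_x(z)$ is at least a constant times $|z|$, the flux exists whenever the cost is finite. Define

$$\beta(x,p)=\inf\{e_x(T)-p\cdot j(T):\ T\text{ has intensity }\rho(x),\ e_x(T)<\infty\},$$

with $\beta=0$ where $\rho=0$. For levels $t$ with $K\subset\mathcal F_t$, define

$$\kappa(t)=\sup\Big\{\int\beta(x,\nabla S(x))\,dx:\ S\in C^\infty(M),\ \ f_\alpha S\le L(\cdot,\alpha)\text{ on }\mathcal F_t\ \forall\alpha\Big\}.\tag{2}$$

The integrand is nonnegative and concave in $S$. The function $\kappa$ is nonincreasing, so its left limit $\kappa(t-)$ equals $\kappa(t)$ at all but countably many levels.

The algorithm has two stages. The first covers the waypoints by cycles, and the second joins the cycles. Fix a compact set $K'\subset O$ with $K\cup\{x_0\}$ in its interior.

**Algorithm 1** (parameter $H\ge1$)

- **Step 1.** Take as *hubs* the point $x_0$ and a maximal $Hr$-separated subset of $K'$. Join every ordered pair of distinct hubs or waypoints by an arc of cost $c_r$, omitting arcs between two waypoints that cost more than $\sqrt r$.
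- **Step 2.** Find an integer circulation of least cost with at least unit flow through each waypoint. Call its cost $V_W$.
- **Step 3.** Mark each waypoint independently with probability $r^{1/4}$. Also mark one waypoint in each component of the circulation that has no hub and no mark.
- **Step 4.** Find a closed tour through the hubs and marked waypoints, within a constant factor of the cheapest one [18].
- **Step 5.** Follow an Euler circuit of the union from $x_0$, and visit the waypoints in order of first appearance.

By integrality of network flows, $V_W$ is also the least cost of a fractional circulation. Let $J_W^H\ge J_W$ be the cost of the resulting order. Our main result is that, under Assumptions 1 and 2 and when $\kappa(0-)=\kappa(0)$, the ratio $J_W/N$ converges to $\kappa(0)$, and Algorithm 1 attains this limit up to $O(H^{1-D})$.

## IV. ALGORITHM ANALYSIS

Part A gives estimates of the right order, and Part B proves the lower bound. Part C builds circulations from routings and bounds their cost using potentials that may be discontinuous. Part D shows that discontinuous potentials do no better than smooth ones.

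Assumptions 1 and 2 hold throughout, and $r$ is small. The letter $\Lambda$ and the symbol $\lesssim$ denote constants that depend on the data and may change from line to line.

### A. Costs at Small Scales

**Proposition 1:**

*(a) For $x\in O$, the function $\hat c_x$ equals its lower semicontinuous envelope $\hat c_x^-$ almost everywhere. If $x_r\to x$, $z_r\to z$ and $z_r'\to z'$, then*

$$\liminf r^{-1}c_r(x_r\Theta_rz_r,\,x_r\Theta_rz_r')\ge\hat c_x^-(z^{-1}z').$$

*For almost every $(z,z')$,*

$$\limsup r^{-1}c_r(x_r\Theta_rz,\,x_r\Theta_rz')\le\hat c_x(z^{-1}z').$$

*(b) There is $\varrho>0$ with the following property. For $\bar x\in K'$ and small $s\ge r$, there is $g\in M$, within $\Lambda s$ of the identity, such that $c_r\le\Lambda s$ on $B(x,4s)\times B(xg,4s)$ for all $x\in B(\bar x,\varrho)$.*

*(c) The costs $c_r$ are uniformly bounded on compact subsets of $O^2$.*

*Proof.* Call a schedule of the frozen system regular if its durations are positive and its endpoint, as a function of the durations, is a submersion there. Regular schedules exist by the proof of Krener's theorem [3, Ch. 8]. Let $\hat c_x^+$ be the infimum of the cost over regular schedules. It is upper semicontinuous.

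The rescaled modes converge to the frozen ones. A rescaled schedule of bounded cost has bounded duration, so running it in the frozen system changes its endpoint and cost by $o(1)$. This gives the lower limit in (a). The inverse function theorem gives the upper limit with $\hat c_x^+$ in place of $\hat c_x$. It remains to show that $\hat c_x^+=\hat c_x^-$ almost everywhere.

If $C>0$, only finitely many mode sequences cost less than a given amount. Thus $\hat c_x$ is lower semicontinuous and is attained with positive durations. By Sard's theorem, for almost every $z$ all such schedules ending at $z$ are regular.

If $C=0$, let $v$ be the endpoint of a regular schedule. All points near $\delta_\varepsilon v$ are reached regularly at cost $O(\varepsilon)$. Appending such a schedule to one that ends close to $z$ gives

$$\hat c_x^+(z\,\delta_\varepsilon v)\le\hat c_x^-(z)+O(\varepsilon).$$

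Translations of $\arctan\hat c_x^+$ are continuous in $L^1_{\rm loc}$, so letting $\varepsilon\to0$ proves (a).

The endpoints of regular schedules form an open set invariant under dilations. It therefore contains $\hat B_5\,v\,\hat B_5$ for some $v$. Finitely many families of regular schedules cover this compact set, and they persist under small perturbations of the modes. Taking $g=\Theta_sv$ proves (b) near each point of $O$, and compactness makes it uniform on $K'$.

For (c), let $x,y\in O$. By the local form of (b), a neighborhood of $y$ is reached at bounded cost from every point of some ball. Steer $x$ to the center of that ball within $\Omega$. The same schedule takes a neighborhood of $x$ into the ball. Conclude by compactness. □

Fix a small $s_0$ such that (b) applies at all scales $s\le s_0$ and all balls used below lie in a fixed compact subset of $O$.

**Proposition 2:** *Let $r\le s\le t\le s_0$ and $\bar x\in K'$, and let $\mathcal N\subset B(\bar x,t)$ be $s$-separated. For $b\in\mathcal N$ choose $y_b,y_b'\in B(b,2s)$. Then $\mathcal N$ can be split into at most $\Lambda(t/s)^{D-1}$ sequences such that the sum of $c_r(y_b',y_{b'})$ over consecutive pairs $b,b'$ is at most $\Lambda s(t/s)^D$.*

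*Proof.* Extend $\mathcal N$ to a maximal $s$-separated set, with Voronoi cells $U_b$. Take $g$ from Proposition 1(b). Let $\zeta\ge0$ be $1/t$-Lipschitz, equal to one on $B(\bar x,2t)$ and zero outside $B(\bar x,3t)$. Send from $b$ to $b'$ the flow

$$\Lambda s^{-D}\int_{U_b\cap U_{b'}g^{-1}}\zeta\,dx .$$

For every arc used, $c_r\lesssim s$ on $B(b,2s)\times B(b',2s)$. The flow out of each $b\in\mathcal N$ is at least one, and the total flow is $\lesssim(t/s)^D$. Right translations preserve volume, so the total imbalance is at most

$$\Lambda s^{-D}\int|\zeta(x)-\zeta(xg^{-1})|\,dx\lesssim(t/s)^{D-1}.$$

Absorb the imbalance at an extra node. Charge $t$ for arcs at that node and $s$ for the others. By integrality, an integer circulation of charge $\lesssim s(t/s)^D$ passes through all of $\mathcal N$. Deleting the extra node leaves $\lesssim(t/s)^{D-1}$ paths and some cycles.

A cycle of $k$ arcs through $b$ gives $c_0\lesssim ks$ on $B(b,s)^2$. By Assumption 1.3, $k\gtrsim1/s$, so there are $\lesssim s(t/s)^D\lesssim(t/s)^{D-1}$ cycles. Cut them open. Keep one occurrence of each $b\in\mathcal N$, and remove all other vertices by the triangle inequality. □

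For an $s$-separated set $\mathcal B\subset K'$, consider closed routes from $x_0$ that, for each $b\in\mathcal B$, arrive at $y_b$ and resume from $y_b'$ at no charge. Let $\tau_s(\mathcal B)$ be the supremum, over $y_b,y_b'\in B(b,2s)$, of the least cost of such a route. It is monotone and subadditive in $\mathcal B$. Propositions 1(c) and 2 give

$$\tau_s(\mathcal B)\lesssim\min\{|\mathcal B|,\ s^{1-D}\},\qquad r\le s\le s_0.\tag{3}$$

Call a bounded Borel function $S$ on $\mathcal F_0$ an **$r$-potential** if $S(y)-S(x)\le c_r(x,y)$ for all $x,y$. Summing its increments around such a route gives the first inequality below. The second follows from (3) by taking $\mathcal B$ maximal.

$$\sum_{b\in\mathcal B}\operatorname{osc}(S;B(b,2s))\le\tau_s(\mathcal B),\qquad\int_{K'}\operatorname{osc}(S;B(x,s))\,dx\lesssim s.\tag{4}$$

A random subset $\mathcal B$ of a fixed finite set is **$\varepsilon$-sparse** if $\mathbb P(E\subset\mathcal B)\le\varepsilon^{|E|}$ for every subset $E$.

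**Proposition 3:** *If $r\le s\le s_0$ and $\mathcal B$ is an $\varepsilon$-sparse subset of an $s$-separated set $\mathcal N\subset K'$, then $\mathbb E\,\tau_s(\mathcal B)\lesssim\varepsilon^{1-1/D}s^{1-D}$.*

*Proof.* Put $t=s\varepsilon^{-1/D}$. For fixed $r$, let $A$ be the supremum of $\mathbb E\tau_s(\mathcal B)/t^{1-D}$ over all instances. By (3), $\mathbb E\tau_s(\mathcal B)\lesssim\min\{t^{-D},s^{1-D}\}$. Hence $A$ is finite, and the ratio is $\lesssim1$ if $t<2s$ or $t>s_0$.

In the remaining case, choose a maximal $t$-separated subset of $\mathcal N$, and give each point of $\mathcal N$ a parent in it within distance $t$. Each parent has at most $\Lambda/\varepsilon$ children. By a union bound, the set $\mathcal B_k$ of parents with at least $k$ children in $\mathcal B$ is $\Lambda^k/k!$-sparse. Visiting the first children, then the second, and so on, gives $\tau_s(\mathcal B)\le\sum_k\tau_t(\mathcal B_k)$. Therefore

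$$\mathbb E\tau_s(\mathcal B)\le t^{1-D}\Big(\Lambda k_0+A\sum_{k>k_0}(\Lambda^k/k!)^{1-1/D}\Big).$$

Choose $k_0$ so that the sum is at most $1/2$. Then $A\le\Lambda+A/2$, with $\Lambda$ independent of $r$. □

To **rank the waypoints at scale $s$**, assign each to its nearest point in a maximal $s$-separated subset of $K$, and number those assigned to the same point. The net points that receive a waypoint of rank $k$ form a $(\Lambda(s/r)^D)^k/k!$-sparse set.

If each waypoint is retained independently with probability $q$ before ranking, this parameter is multiplied by $q^k$. Taking $s=r$ and summing Proposition 3 over the ranks gives

$$\mathbb E[\text{cost of the cheapest closed tour through }x_0\text{ and the retained waypoints}]\lesssim q^{1-1/D}N.\tag{5}$$

In particular, $\mathbb EJ_W\lesssim N$.

### B. The Lower Bound

Say that a routing has **cost at most $e$ on a set $U$** if there is a Borel function $\gamma$ such that $\hat c_x\le\gamma$ almost everywhere for each $x\in U$, and $\mathbb E\sum_{z\in\Pi\cap Q}\gamma(z^{-1}Tz)\le e$.

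Applying $\delta_{1/u}$ to a routing multiplies its intensity by $u^D$ and its flux by $u^{D-1}$. It multiplies its cost by at most $\max(u^D,u^{D-1})$.

**Proposition 4:** *Let $\eta>0$, and let $\varepsilon$ be small depending only on $\eta$. Suppose a routing has intensity $\lambda$, flux $j$ and finite cost $e$ at $x\in K'$. Then there is a routing with*

- *intensity between $(1+\eta)\lambda$ and $(1+\eta)^{D+1}\lambda$,*
- *cost at most $(1+\eta)^{D+1}e$ on the Riemannian ball of radius $\varepsilon$ about $x$,*
- *flux $(1+\eta)^{D-1}j'$, where $|j'-j|\lesssim\varepsilon e$ in case (A) and $j'=j$ in case (B).*

*Proof.* In case (B), only the running cost depends on $x$, and it changes by a factor $1+o(1)$. It suffices to apply $\delta_{1/(1+\eta)}$.

In case (A), let

$$\hat c_x^0(z)=\inf\Big\{\sum t_iL(x,\alpha_i):\ t_i\ge0,\ \sum t_ia(x,\alpha_i)=z\Big\}.$$

Then $\hat c_x=\hat c_x^0+nC$ almost everywhere. Indeed, when $\mathcal A$ is finite, a basic optimal solution uses at most $n$ modes, and fewer than $n$ modes reach only a null set.

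Cover $K'$ by finitely many small sets. On each, choose $p_0$ with $p_0\cdot a\ge1$, and choose $v_0$ such that the functions $\hat c_{x'}^0$ are uniformly bounded on a fixed ball about $v_0$. Put $Az=z+\Lambda\varepsilon(p_0\cdot z)v_0$. If $z=\sum t_ia(x,\alpha_i)$ and $|x'-x|\le\varepsilon$, then

$$Az=\sum t_ia(x',\alpha_i)+\Big[\Lambda\varepsilon(p_0\cdot z)v_0+O\Big(\varepsilon\sum t_i\Big)\Big].$$

Since $p_0\cdot z$ is comparable to $\sum t_i$, the bracket has $\hat c_{x'}^0$-cost $\lesssim\varepsilon\sum t_i$ once $\Lambda$ is large. Thus $\hat c_{x'}^0(Az)\le(1+o(1))\hat c_x^0(z)$. The image of the routing under $A$ has intensity $\lambda/\det A$ and flux $Aj/\det A$. Now apply $\delta_{1/(1+\eta)}$. □

After a further dilation to the exact intensity, Proposition 4 shows that $\beta$ is upper semicontinuous on $\{\rho>0\}\times\mathbb R^m$. In particular, the integral in (2) is defined.

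**Proposition 5:** $\liminf\mathbb EJ_W/N\ge\kappa(0)$.

*Proof.* Let $S$ be admissible for $\kappa(0)$, and let $0<\eta<1$. Close an optimal order into a cycle through the waypoints, of cost at most $J_W+\Lambda$. Give each leg $y\to y'$ the slack

$$c_r(y,y')-(1-\eta)(S(y')-S(y))\ \ge\ \eta\,c_r(y,y')\ \gtrsim\ \eta\,d(y,y').$$

The slacks add up to the cost of the cycle. Charge half of each slack to either end of its leg.

Let $m_{W,R}(x)$ be the expected charge in $x\Theta_r\hat B_R$, divided by $r|\hat B_R|$. By unimodularity, for fixed $R$,

$$\int m_{W,R}\,dx\le(1+o(1))\,(\mathbb EJ_W+\Lambda)/N.$$

Put $m(x)=\liminf_R\liminf_Wm_{W,R}(x)$. By Fatou's lemma, it suffices to prove $m(x)\ge(1-\eta)\beta(x,\nabla S(x))$ at points where $\rho(x)>0$ and $m(x)<\infty$.

The function $\phi=\hat c_x^--(1-\eta)\nabla S(x)\cdot\operatorname{pr}$ is lower semicontinuous and at least $\eta\hat c_x^-$. Choose bounded continuous functions $0\le\phi_k\uparrow\phi$. Choose $R_k\to\infty$, and then $W_k$ so large that $m_{W_k,R_k}(x)\to m(x)$ and the following hold:

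- The waypoints, pulled back to $\hat B_{2R_k}$, are within $1/k$ in total variation of a Poisson process of intensity $\rho(x)$.
- Every leg $z\to z'$ in that ball has slack at least $r(\phi_k(z^{-1}z')-1/k)$.

The second requirement can be met by Proposition 1(a) and compactness.

Recenter the configuration at a uniform point of $\hat B_{R_k-\sqrt{R_k}}$. Mark each point with the displacements to its successor and predecessor. The lower bound on the slack makes both marks tight, so a subsequence converges in law.

The limit is invariant under left translations, because balls in $G$ form a Følner family. Its points are Poisson, so distinct points do not merge, and the marks define a bijection $T$ without fixed points. By the mass transport principle, incoming and outgoing legs have the same mean $\phi$-value per unit volume. Passing to the limit with each fixed $\phi_k$, and then using monotone convergence, shows that $e_x(T)<\infty$ and

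$$m(x)\ge e_x(T)-(1-\eta)\nabla S(x)\cdot j(T)\ge(1-\eta)\beta(x,\nabla S(x)).\qquad\square$$

Taking $S=0$ and using (5), we find a routing of finite cost at some point of $K$. It follows that every $x\in K$ has a routing of finite cost on a neighborhood of $x$. In case (B), the same routing works. In case (A), apply $z\mapsto z+\Lambda(p_0\cdot z)v_0$ with $\Lambda$ large, taking $p_0$ at the old point and $v_0$ at the new one.

### C. Building a Circulation

**Definition 2:** *A plan $\mathcal P$ is a finite family of smooth weights $\chi_l\ge0$, supported in the interior of $K'$, and routings $T_l$. The routing $T_l$ has intensity $\lambda_l$, flux $j_l$, and cost at most $e_l<\infty$ on $\operatorname{supp}\chi_l$. We require*

$$\sum_{l:\ \lambda_l>\rho(x)}\chi_l(x)>1\qquad\forall x\in K.\tag{6}$$

*The value of the plan against a bounded function $S$ is*

$$\operatorname{Val}(\mathcal P,S)=\sum_l\int(e_l\chi_l+S\,j_l\cdot\nabla\chi_l)\,dx .$$

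Let $\Lambda_0$ bound $c_r$ on $K'\times K'$, and let $\Phi^\alpha_t$ be the flow of $f_\alpha$. Let $\mathcal S$ be the set of $S\in L^\infty(\Omega)$ with $|S|\le\Lambda_0$ such that, for each $\alpha$ and $t\ge0$,

$$S(\Phi_t^\alpha x)\le S(x)+\int_0^tL(\Phi_u^\alpha x,\alpha)\,du\tag{7}$$

for almost every $x$ whose arc stays in $\Omega$. This set is convex and weak-* compact. It contains every weak-* limit, as $r\to0$, of $r$-potentials bounded by $\Lambda_0$.

**Proposition 6:** *For every plan $\mathcal P$ and every $H\ge1$,*

$$\mathbb E\Big(V_W/N-\max_{S\in\mathcal S}\operatorname{Val}(\mathcal P,S)\Big)^+\to0 .$$

*Proof.* In this proof, constants may depend on $\mathcal P$. We use a small parameter $\theta$ and a large parameter $R$, and put $s=Rr$. The limits are taken in the order $r\to0$, $R\to\infty$, $\theta\to0$.

*Step 1: A flow in $G$.* Fix $l$ and drop it from the notation. Let $P(z,z')=\mathbb P(Tz=z'\mid\Pi)$, a doubly stochastic kernel on $\Pi$.

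We use the following law of large numbers. Suppose a weight $\Xi(z)$ depends equivariantly on $(z,\Pi)$ and is integrable, with mean $\bar\Xi$ per unit volume. Then

$$R^{-D}\sum_{z\in\Pi}\varphi(\delta_{1/R}z)\,\Xi(z)\to\bar\Xi\int\varphi\quad\text{in }L^1,\qquad\varphi\in C_c(G).\tag{8}$$

For bounded weights of finite range, this follows by estimating the variance. The general case follows by approximation in mean.

Fix a smooth probability density $\vartheta$ supported in $\hat B_1$, and put $\vartheta_R=\vartheta\circ\delta_{1/R}$. Define

$$F(z,z')=\vartheta_R(z)\,P(z,z')\,\mathbb 1\{|z^{-1}z'|\le R\}.$$

Let $F_{\rm in}$ and $F_{\rm out}$ be its inflow and outflow. Define the entry mass $u=(\vartheta_R-F_{\rm in})^+$ and the exit mass $v=F_{\rm in}+u-F_{\rm out}\ge0$. All of these are supported in $\hat B_{2R}$, and

$$F_{\rm in}+u=F_{\rm out}+v\ge\vartheta_R.\tag{9}$$

Since $\vartheta$ is bounded and Lipschitz, and $P$ is doubly stochastic,

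$$u(z)+v(z)\lesssim R^{-1}\sum_{z'}\big(P(z,z')+P(z',z)\big)|z^{-1}z'|.$$

The last sum has finite mean per unit volume.

Choose a maximal $\theta$-separated set $\{z_i\}\subset\hat B_2$. Choose smooth functions $0\le\omega_i\le1$, supported within $2\theta$ of $z_i$, whose sum is one on $\hat B_2$. With probability tending to one as $R\to\infty$,

$$\sum_{z,z'}F(z,z')\,\gamma(z^{-1}z')<(e+\theta)R^D,\tag{10}$$

$$\sum_z\omega_i(\delta_{1/R}z)(u+v)(z)\le\Lambda\theta^DR^{D-1}\quad\forall i,\tag{11}$$

$$\sum_i\Big|R^{1-D}\sum_z\omega_i(\delta_{1/R}z)(u-v)(z)-\int\omega_i\,j\cdot\hat\nabla\vartheta\Big|\le\theta.\tag{12}$$

The first two follow directly from (8). For the third, $u-v=F_{\rm out}-F_{\rm in}$, so the inner sum equals

$$-\sum_{z,z'}F(z,z')\big(\omega_i(\delta_{1/R}z')-\omega_i(\delta_{1/R}z)\big).$$

After multiplication by $R$, the increment of $\omega_i$ differs from $\hat\nabla\omega_i(\delta_{1/R}z)\cdot\operatorname{pr}(z^{-1}z')$ by an error that is $O_\theta(|z^{-1}z'|)$ and tends to zero uniformly on legs of bounded length. Dominated convergence, (8) and integration by parts give (12).

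*Step 2: Flows near the waypoints.* Take a Poisson process of intensity $W$ on $O\times[0,\infty)$. Let $\Pi_l$ consist of the positions of its points of height below $\lambda_l$. Draw the waypoints at random from its points of height below $(1+\theta)\rho$. There are enough of these except with exponentially small probability, and since $V_W\lesssim W$ always, that event can be ignored. Thus $\Pi_l$ contains every waypoint $y$ with $(1+\theta)\rho(y)\le\lambda_l$.

For $b\in\operatorname{supp}\chi_l$, pull $\Pi_l$ back to $\hat B_{2R}$ by $z\mapsto b\Theta_rz$. Call $b$ **good** for $l$ if these points carry nonnegative $F,u,v$, with $F(z,z)=0$, such that:

- (9)–(12) hold with $\gamma$ replaced by the actual cost $c_r/r$;
- the $c_r$-costs of the arcs in the support of $F$ add up to at most $\sqrt r$.

This event depends only on the process in $B(b,3s)$. The pulled-back process converges in total variation to a Poisson process of intensity $\lambda_l$. Apply Step 1 and Proposition 1(a) along any convergent sequence of centers. This gives

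$$\limsup_{r\to0}\ \sup_{l,b}\ \mathbb P(b\text{ is not good for }l)\to0\qquad\text{as }R\to\infty.\tag{13}$$

For good $b$, select a flow measurably, for example by taking the first admissible support and the solution of least norm on it.

Apply Proposition 1(b) at scale $Hr$. For each point $y$ under consideration, the hubs $y^-,y^+$ nearest to $yg^{-1},yg$ are within $s_1=\Lambda Hr$ of $y$, and $c_r(y^-,y),\,c_r(y,y^+)\le s_1$. Take $R$ so large that $s_1\le\theta s$.

Supply $u(y)$ from $y^-$ and send $v(y)$ to $y^+$. Almost surely $F$ has no cycles, by Assumption 1.3 and $\sqrt r<\ell_0$. Decompose the resulting flow into paths between hubs, and skip the Poisson points that are not waypoints. This gives a flow $F_{l,b}$ in the network of Algorithm 1. It is balanced at the waypoints, and its cost is at most $(e_l+\theta+\Lambda H/R)R^Dr$.

We measure its imbalance at the hubs by

$$I_{l,b}(S)=\sum_y\big(u(y)S(y^-)-v(y)S(y^+)\big).$$

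We claim that

$$\begin{aligned}R^{1-D}I_{l,b}(S)\le{}&\int S(b\Theta_sz)\,j_l\cdot\hat\nabla\vartheta(z)\,dz+\Lambda\theta^D\sum_i\operatorname{osc}\big(S;B(b\Theta_sz_i,4\theta s)\big)\\&+\theta\operatorname{osc}(S;B(b,3s)).\end{aligned}\tag{14}$$

Insert the partition $\{\omega_i\}$ in both $I_{l,b}$ and the integral, and replace $S$ in the $i$th piece by $S(b\Theta_sz_i)$. By (11), the error is bounded by the second term. Both $u-v$ and $j_l\cdot\hat\nabla\vartheta$ have total mass zero, so (12) bounds the remaining difference by the third term.

*Step 3: Averaging the flows.* Define

$$\mathbf F=\sum_l\int_{b\text{ good for }l}\chi_l(b)\,F_{l,b}\,\frac{db}{s^D}.$$

Its cost is at most $N\big(\sum_l\int e_l\chi_l+\Lambda\theta+\Lambda H/R\big)$.

Take a maximal $4s$-separated subset of $K'$. Call a point $\bar b$ of it **bad** if, for some $l$, the centers in $B(\bar b,8s)\cap\operatorname{supp}\chi_l$ that are not good have volume greater than $\theta s^D$. Let $\mathcal B$ be the set of bad points. The events of being bad are independent for points at mutual distances greater than $22s$. By (13) and Markov's inequality, $\mathcal B$ is therefore $\varepsilon_R$-sparse for small $r$, where $\varepsilon_R\to0$ as $R\to\infty$ with $\theta$ fixed.

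By compactness, (6) holds with a uniform margin in both of its strict inequalities. If a waypoint $y$ lies within $4s$ of a net point that is not bad, the flow of $\mathbf F$ through $y$ is at least

$$\sum_{l:\ \lambda_l\ge(1+\theta)\rho(y)}\chi_l(y)-\Lambda\theta-o(1).$$

This is at least one when $\theta$ is small.

*Step 4: Closing the flow.* By linear programming duality, the least cost of removing the imbalance of $\mathbf F$ with arcs between hubs is the maximum of

$$I(S)=\sum_l\int_{b\text{ good for }l}\chi_l(b)\,I_{l,b}(S)\,\frac{db}{s^D}$$

over functions on the hubs with $S(y)-S(x)\le c_r(x,y)$ and $S(x_0)=0$. Each such function extends to an $r$-potential bounded by $\Lambda_0$, namely

$$y\mapsto\min\Big\{\Lambda_0,\ \min_{x\text{ hub}}\big(S(x)+c_r(x,y)\big)\Big\}.$$

Integrate (14), noting that $R^{D-1}s^{-D}=N/s$. There are $\lesssim\theta^{-D}$ indices $i$, so by (4) the two oscillation terms contribute $\lesssim\theta N$.

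The first term of (14) has absolute value $\lesssim\operatorname{osc}(S;B(b,3s))$. By (3), (4) and the definition of $\mathcal B$, extending its integral to all centers changes the result by $\lesssim\theta N+R^{D-1}\tau_{4s}(\mathcal B)$. After the substitution $y=b\Theta_sz$, the extended integral is

$$\frac Ns\int S(y)\int\chi_l\big(y(\Theta_sz)^{-1}\big)\,j_l\cdot\hat\nabla\vartheta(z)\,dz\,dy=N\Big(\int S\,j_l\cdot\nabla\chi_l\,dy+O(s)\Big).$$

Here we used

$$\chi_l\big(y(\Theta_sz)^{-1}\big)=\chi_l(y)-s\nabla\chi_l(y)\cdot\operatorname{pr}z+O(s^2),\qquad\int(\operatorname{pr}z)\,j_l\cdot\hat\nabla\vartheta\,dz=-j_l .$$

By weak-* compactness, we obtain a circulation of cost at most

$$N\Big(\max_{\mathcal S}\operatorname{Val}(\mathcal P,\cdot)+\Lambda\theta+\Lambda H/R+o(1)\Big)+\Lambda R^{D-1}\tau_{4s}(\mathcal B),\tag{15}$$

where the $o(1)$ is deterministic. By Proposition 3, the last term has mean $\lesssim\varepsilon_R^{1-1/D}N$.

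*Step 5: The remaining waypoints.* Rank the waypoints at scale $s_1$. We visit each remaining waypoint $y$ along $y^-\to y\to y^+$, so that all arcs used belong to the network. By Proposition 3, there is $k_0=k_0(\theta,H)$ such that all waypoints of rank above $k_0$ can be visited at expected cost at most $\theta N$.

Fix a rank $k\le k_0$ and a point $\bar b\in\mathcal B$. By Proposition 2, the waypoints of rank $k$ within $4s$ of $\bar b$ lie on $\lesssim R^{D-1}$ paths. These paths have total cost $\lesssim sR^{D-1}$, and they begin and end at hubs in $B(\bar b,8s)$. For each $i$, join the $i$th paths of all bad points into one closed route. Summed over $k\le k_0$, the cost is

$$\lesssim k_0R^{D-1}\big(\tau_{4s}(\mathcal B)+s|\mathcal B|\big).$$

Its mean is $\lesssim k_0\varepsilon_R^{1-1/D}N$.

Adding these routes to the circulation in (15) gives at least unit flow through every waypoint. Now take the three limits. □

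### D. Discontinuous Potentials

Elements of $\mathcal S$ can jump across hypersurfaces, and trajectories can run inside those hypersurfaces. Ordinary mollification may then violate the constraint in (2) by a fixed amount. In case (B), we avoid this by using the symmetries. In case (A), we average only over the future of each point.

**Proposition 7:** *If $S\in\mathcal S$, $t<0$ and $K'\subset\mathcal F_t$, then $\inf_{\mathcal P}\operatorname{Val}(\mathcal P,S)\le\kappa(t)$.*

*Proof.* *Step 1: Smoothing.* We construct finitely many smooth functions $\zeta_i\ge0$, whose sum is at most one and equals one near $K$. We also construct smooth probability densities $k_{i,\varepsilon}$, supported within Riemannian distance $O(\varepsilon)$ of the identity. Write

$$S_{i,\varepsilon}(x)=\int S(gx)\,k_{i,\varepsilon}(g)\,dg,\qquad p_\varepsilon=\sum_i\zeta_i\nabla S_{i,\varepsilon}.$$

We claim that there are smooth functions $S_\varepsilon$, and continuous functions $E_\varepsilon\ge0$ on $\mathcal F_t$, such that the $E_\varepsilon$ are uniformly bounded, tend to zero at every point, and satisfy

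$$f_\alpha S_\varepsilon\le(1+E_\varepsilon)L\ \text{ on }\mathcal F_t,\qquad|p_\varepsilon-\nabla S_\varepsilon|\le E_\varepsilon\ \text{ on }K.\tag{16}$$

In case (A), we also claim that $\varepsilon|p_\varepsilon|\le E_\varepsilon$ on $K$.

By (7), $f_\alpha S\le L$ in distributions on $\Omega$. In case (B), left translations preserve the modes. A single kernel therefore suffices, with $S_\varepsilon=S_{1,\varepsilon}$ near $\mathcal F_t$ and $E_\varepsilon$ a constant tending to zero.

Now consider case (A). Let $\underline S(x)$ be the essential lower limit of $S$ at $x$. It is lower semicontinuous. It satisfies (7) at every point, because flows preserve null sets.

We first approximate $\underline S$ pointwise. Fix $t<t'<0$. Consider chains of trajectory arcs in $\mathcal F_{t'}$, allowing gaps that cost $\lambda$ times their length. Let $U^\lambda(y)$ be the infimum, over $x$ and chains from $x$ to $y$, of $\underline S(x)$ plus the running and gap costs. Then $U^\lambda$ is Lipschitz, $-\Lambda_0\le U^\lambda\le\underline S$, and $f_\alpha U^\lambda\le L$ almost everywhere near $\mathcal F_t$.

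Nearly optimal chains have bounded duration and total gap $O(1/\lambda)$. By Gronwall's inequality, the same schedule run without gaps stays in $\Omega$, ends within $O(1/\lambda)$ of $y$, and has running cost changed by $o(1)$. Thus (7) and lower semicontinuity give $U^\lambda(y)\to\underline S(y)$. Mollifying finely, we obtain uniformly bounded smooth functions $U_\varepsilon$ that converge to $\underline S$ at every point of $\mathcal F_t$ and satisfy $f_\alpha U_\varepsilon\le L+o(1)$ there.

Next choose the $\zeta_i$ with small supports in $K'$. For each $i$, we can then find $n$ independent modes and a closed ball $B_i$ that lies in the open cone they span at every point of $\operatorname{supp}\zeta_i$. Take a smooth probability density $k_i$ supported in $B_i$, and set

$$S_{i,\varepsilon}(x)=\int S(x+\varepsilon z)k_i(z)\,dz,\qquad o_{i,\varepsilon}(x)=\int_{B_i}|S(x+\varepsilon z)-S_{i,\varepsilon}(x)|\,dz .$$

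Let $x\in\operatorname{supp}\zeta_i$. The $n$ modes steer every $x'$ sufficiently close to $x$ to every $y\in x+\varepsilon B_i$ at cost $O(\varepsilon)$, and their durations are smooth coordinates for $y$. By (7) and Fubini's theorem, $S(y)\le S(x')+\Lambda\varepsilon$ for almost all such pairs. Hence $S\le\underline S(x)+\Lambda\varepsilon$ almost everywhere on $x+\varepsilon B_i$. By the definition of $\underline S$, also $S\ge\underline S(x)-o(1)$ almost everywhere there. Therefore

$$S_{i,\varepsilon}(x)\to\underline S(x),\qquad o_{i,\varepsilon}(x)\to0\qquad\text{for every }x\in\operatorname{supp}\zeta_i .$$

Differentiating the kernel gives $\varepsilon|\nabla S_{i,\varepsilon}|\lesssim o_{i,\varepsilon}$. Moreover, $f_\alpha S_{i,\varepsilon}(x)$ differs from the mollification of the distribution $f_\alpha S$ by the commutator (compare [11])

$$\int\big(S(x+\varepsilon z)-S_{i,\varepsilon}(x)\big)\Big[\frac{f_\alpha(x+\varepsilon z)-f_\alpha(x)}\varepsilon\cdot\nabla k_i(z)+k_i(z)\operatorname{div}f_\alpha(x+\varepsilon z)\Big]dz .$$

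Thus $f_\alpha S_{i,\varepsilon}\le L+\Lambda o_{i,\varepsilon}+o(1)$. The claim follows with

$$S_\varepsilon=\sum_i\zeta_iS_{i,\varepsilon}+\Big(1-\sum_i\zeta_i\Big)U_\varepsilon,\qquad E_\varepsilon=\Lambda\sum_i\big(\zeta_io_{i,\varepsilon}+|\nabla\zeta_i|\,|S_{i,\varepsilon}-U_\varepsilon|\big)+o(1).$$

*Step 2: Choosing a plan.* For $q>0$, put

$$\tilde\beta(x,q,p)=q\,\beta(x,p/q)=\inf_T\big(q\,e_x(T)-p\cdot j(T)\big).$$

This function is concave in $(q,p)$ and nondecreasing in $q$.

Fix a small $\eta>0$, and let $\varepsilon$ be small depending on $\eta$. Let $\rho(x)\ge\eta/4$, and let $T$ be a routing of intensity $\rho(x)$ and finite cost at $x$. Apply Proposition 4 with radius $\Lambda\varepsilon$. Since $|j(T)|\lesssim e_x(T)$, Step 1 shows that the new cost bound $e^*$ and flux $j^*$ satisfy

$$e^*-p_\varepsilon(x)\cdot j^*\le(1+\eta)^{D-1}\big(q_\varepsilon(x)\,e_x(T)-\nabla S_\varepsilon(x)\cdot j(T)\big),$$

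where $q_\varepsilon=(1+\eta)^2+\Lambda E_\varepsilon$ and $\Lambda\ge1$.

The function $\tilde\beta(\cdot,q_\varepsilon,\nabla S_\varepsilon)$ is nonnegative on $K$. On the compact set $\{\rho\ge\eta/4\}$ it is finite and upper semicontinuous. It therefore has a strict continuous majorant there whose integral is larger by at most $\eta$.

Take a smooth function $0\le\chi\le1$ supported in that set and equal to one on $\{\rho\ge\eta/2\}$. Choose a nearly optimal $T$ at each point, pass to a finite cover, and take a subordinate partition of unity. This gives new routings $T_l$ and weights $\chi_l$, supported within $\varepsilon$ of the chosen points, such that $\sum_l\chi_l=(1+\eta)\chi$ and

$$\sum_l\int\chi_l\,(e_l-p_\varepsilon\cdot j_l)\,dx\le(1+\eta)^D\Big(\int\tilde\beta(x,q_\varepsilon,\nabla S_\varepsilon)\,dx+\eta\Big).\tag{17}$$

Replace the weights by

$$\chi_l^\varepsilon(y)=\sum_i\int(\zeta_i\chi_l)(g^{-1}y)\,k_{i,\varepsilon}(g)\,dg .$$

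The fields $X_k$ are left-invariant and divergence free. Hence $\sum_l\int(e_l\chi_l^\varepsilon+S\,j_l\cdot\nabla\chi_l^\varepsilon)$ is exactly the left side of (17). For small $\varepsilon$, the bounds $e_l$ hold on $\operatorname{supp}\chi_l^\varepsilon$, we have $\lambda_l>\rho$ there, and $\sum_l\chi_l^\varepsilon>1$ on $\{\rho\ge\eta\}$.

To cover $\{\rho<\eta\}$, fix a finite family of weights with sum greater than one on $K$, together with routings of intensity two and finite cost on their supports. Such a family exists by the end of Part B. Dilate its routings to intensity $2\eta$. Their fluxes and costs become $O(\eta^{1-1/D})$. The two families together form a plan, so

$$\inf_{\mathcal P}\operatorname{Val}(\mathcal P,S)\le(1+\eta)^D\int\tilde\beta(x,q_\varepsilon,\nabla S_\varepsilon)\,dx+O(\eta^{1-1/D}).\tag{18}$$

*Step 3: Removing the error.* By dominated convergence, $E_\varepsilon\to0$ weakly in $C(\mathcal F_t)$ along any sequence $\varepsilon\to0$. By Mazur's lemma, some convex combination of the $E_\varepsilon$, with all $\varepsilon$ small, is at most $\eta$ everywhere.

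Let $\bar S$ be the same combination of the $S_\varepsilon$, and let $q=(1+\eta)^2+\Lambda\eta$. By (16), $\bar S/q$ is admissible for $\kappa(t)$. Averaging (18) and using concavity gives

$$\inf_{\mathcal P}\operatorname{Val}(\mathcal P,S)\le(1+\eta)^Dq\,\kappa(t)+O(\eta^{1-1/D}).$$

Let $\eta\to0$. □

We can now prove the main result.

**Theorem 1:** *In the setting of Section II, under Assumptions 1 and 2, we have $0<\kappa(0)<\infty$. Moreover, for every $H\ge1$,*

$$\liminf_{W\to\infty}\frac{\mathbb EJ_W}{W^{1-1/D}}\ge\kappa(0),\qquad\limsup_{W\to\infty}\ \mathbb E\Big(\frac{J_W^H}{W^{1-1/D}}-\kappa(0-)\Big)^+\le\Lambda H^{1-D}.$$

*In particular, if $\kappa(0-)=\kappa(0)$, then*

$$\frac{J_W}{W^{1-1/D}}\longrightarrow\kappa(0)\qquad\text{in }L^1 .$$

*Proof.* Proposition 5 and (5) give the lower bound and the finiteness of $\kappa(0)$. Every leg of a routing is at least as long as the distance to the nearest neighbor. Thus $\beta(x,0)>0$ where $\rho(x)>0$, and $\kappa(0)>0$.

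Plans form a convex set: a convex combination is the union of the families with rescaled weights. The value is affine in both arguments and weak-* continuous in $S$, and $\mathcal S$ is compact and convex. The minimax theorem [17] and Proposition 7 give

$$\inf_{\mathcal P}\max_{S\in\mathcal S}\operatorname{Val}(\mathcal P,S)=\max_{S\in\mathcal S}\inf_{\mathcal P}\operatorname{Val}(\mathcal P,S)\le\kappa(0-).$$

By Proposition 6, $\mathbb E(V_W/N-\kappa(0-))^+\to0$.

It remains to bound the cost of joining the cycles. A component of the circulation without hubs contains a cycle through at least two waypoints. Almost surely this cycle costs at least $\ell_0$, so it contains at least $\ell_0/\sqrt r$ waypoints. The expected number of components without hubs that the random marks miss is therefore at most $W\exp(-\ell_0r^{-1/4})$.

By (3) and (5), the tour in Step 4 of Algorithm 1 has expected cost $\lesssim(H^{1-D}+o(1))N$. Its union with the circulation is connected and balanced, and Step 5 does not increase the cost. This proves the upper bound.

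Finally, $J_W\le J_W^H$ for every $H$. If $\kappa(0-)=\kappa(0)$, the positive part of $J_W/N-\kappa(0)$ therefore tends to zero in mean. The lower bound on the expectation gives the same for the negative part. □

Replacing $h$ by $h-t$ shifts the argument of $\kappa$. Hence the limit exists at all but countably many of the constraint levels at which the assumptions hold.

It also exists with no constraint, provided trajectories of bounded cost from $K\cup\{x_0\}$ remain in a compact set. A sufficiently distant constraint then leaves $J_W$ unchanged, and we may place it at a continuity point of $\kappa$.

## V. IMPLEMENTATION

Algorithm 1 needs the values of $c_r$ between $O(W)$ points. Each value is an optimal control problem with a single objective, and we treat these values as given. The remaining steps take polynomial time.

The integrand in (2) does not enter the algorithm. When there are exactly $n$ modes, it can be evaluated up to one universal constant.

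**Theorem 2:** *Suppose that Assumptions 1 and 2(A) hold and $\mathcal A=\{1,\dots,n\}$. Let $\Delta=|\det(f_1,\dots,f_n)|$ and $L_q=L(\cdot,q)$. There is a constant $\nu_n$, depending only on $n$, such that*

$$\kappa(t)=nC+n\nu_n\sup_S\int_K\Big(\frac{\rho^{n-1}}\Delta\prod_{q=1}^n(L_q-f_q\cdot\nabla S)\Big)^{1/n}dx,\tag{19}$$

*where $S$ ranges over the functions in (2). Moreover, $\nu_2=1$.*

*Proof.* Let $\nu_n$ be the infimum of $(j_1\cdots j_n)^{1/n}$ over routings of intensity one in $\mathbb R^n$ with finite flux $(j_1,\dots,j_n)$ and with all legs in the positive orthant.

Fix $x$ with $\rho(x)>0$, and use $f_1(x),\dots,f_n(x)$ as a basis. The intensity becomes $\lambda=\rho\Delta$. A leg $y$ in the open orthant costs $nC+\sum_qL_qy_q$, and legs outside the closed orthant are impossible.

Let $\ell_q=L_q-p\cdot f_q\ge0$. Stretching the axes of a routing of intensity one by factors $t_q$ with $\prod t_q=1/\lambda$ gives intensity $\lambda$ and flux $(\lambda t_qj_q)_q$. Every routing of intensity $\lambda$ arises in this way. The inequality of arithmetic and geometric means gives

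$$\Delta\,\beta(x,p)=nC\lambda+\inf\sum_q\lambda t_qj_q\ell_q=nC\lambda+n\nu_n\Big(\lambda^{n-1}\prod_q\ell_q\Big)^{1/n}.$$

This proves (19).

Let $n=2$, and join consecutive points of a routing by segments. Its orbits become increasing curves. The mean number of curves entering $[0,j_1u]\times[0,j_2u]$ is $2j_1j_2u$. Each contains at most one point of any decreasing sequence. The longest decreasing sequence of Poisson points in a rectangle of area $A$ has mean length $(2+o(1))\sqrt A$ [15], [19]. Letting $u\to\infty$ gives $j_1j_2\ge\sqrt{j_1j_2}$, so $\nu_2\ge1$.

Conversely, consider the stationary Hammersley process of density one [4], [10]. After a reflection, its lines are a stationary family of increasing staircases, and each point of a unit Poisson process lies on exactly one of them. They cross both horizontal and vertical lines at rate one. Following them defines a routing of flux $(1,1)$, so $\nu_2\le1$. □

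## VI. EXAMPLES

### A. Two Modes in the Plane

On the unit torus, take $f_1=(1,0)$, $f_2=(0,1)$, $L=1$, $C=0$ and no constraint. Let $\varphi\ge0$ be continuous and periodic with mean one. Theorems 1 and 2 give:

| Density $\rho$ | $\lim J_W/\sqrt W$ |
|---|---|
| $\varphi(x_1-x_2)$ | $2\int_0^1\sqrt\varphi$ |
| $\varphi(x_1)$ | $2$ |
| $\varphi(x_1+x_2)$ | $2\max\sqrt\varphi$ |

To check this, put $\ell_q=1-\partial_qS$. For the upper bounds, estimate $2\sqrt{\rho\ell_1\ell_2}$ by $\sqrt\varphi(\ell_1+\ell_2)$, by $\ell_1+\varphi\ell_2$, and by $(\max\sqrt\varphi)(\ell_1+\ell_2)$, respectively, and integrate. For the lower bounds, take $S=0$ in the first case. In the second, take $S=S(x_1)$ with $\ell_1$ close to $\varphi$. In the third, take $S=S(x_1+x_2)$ with $\ell_1=\ell_2$ concentrated near a maximum of $\varphi$.

These three densities are rearrangements of one another, yet the ratios of their limits can be arbitrarily large. Thus no formula of the form $\int F(\rho)$ holds for this system, even up to a constant factor.

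For the disk model, $f_{1,2}=(1,\pm c)$ on a cylinder. If the density depends only on the radius and vanishes near the rims, (19) gives $\sqrt{2/c}\int\sqrt\rho$. This agrees with [7].

### B. The Dubins Car and the Bevel-Tip Needle

We take both systems without obstacles, and use elapsed time as the running cost.

The Dubins car evolves on $SE(2)$, with modes *Left*, *Right* and *Straight*. The spaces $V^k$ have dimensions $2,3$, so $D=4$.

The needle of [12] evolves on $SE(3)$. At fixed speeds, its modes are *Forward*, given by $X_1=P_z+kR_x$, and *Turn* in either direction, given by $\pm X_2=\pm R_z$. Here $P$ and $R$ generate translations and rotations in the body frame, and $k>0$ is the curvature. Brackets of length two add $R_y$. Those of length three add $R_x$ and $P_x$, and those of length four add $P_y$. The dimensions are $2,3,5,6$, so $D=14$.

Both systems satisfy Assumption 2(B). Each has a bracket generating set of modes with periodic flows, so each is controllable. A round trip between states with different positions traces a closed curve of bounded curvature. Its length is bounded below by Fenchel's theorem, which gives Assumption 1.3.

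Theorem 1 therefore applies to every continuous, compactly supported density of poses and every $C\ge0$. The ratios $J_W/W^{3/4}$ for the car and $J_W/W^{13/14}$ for the needle converge in mean to positive constants given by (2).

## VII. CONCLUSION

For two classes of controllable switched systems without short round trips, and outside countably many constraint levels, the cost of many random full-state objectives has an exact leading term. Its coefficient combines a local routing problem with a global Hamilton–Jacobi constraint, and a minimum cost flow finds an almost optimal order.

The proof does not cover waypoints that prescribe only part of the state, where the integrality of network flows is lost. It also does not cover nonholonomic systems without a group symmetry, where the smoothing in Proposition 7 is unavailable.
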